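# Nearly Minimax Codelengths in Polynomial Time for Hierarchical Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct polynomial-time codes that compete, on every individual dataset, with the maximum likelihood of a latent variable model, although maximizing that likelihood is NP-hard in general. The basic codelength is the value of one convex program in the square roots of the probabilities. For latent Dirichlet allocation with $K$ topics, $D$ documents of known lengths, $V$ terms and $N$ words, its worst-case regret is at most $(D+V)(C\log NV)^{2K-1}$. For fixed $K\ge2$ and $N\ge V$, this is minimax up to a polylogarithmic factor. An analogous result holds for mixed membership block models. For Naïve Bayes and stochastic block models with fixed $K$, the regret is $O(n)$ for $n$ observations or vertices, plus a logarithmic cost per parameter. The exponent of $n$ cannot be lowered, under the sparse noisy parity and planted clique hypotheses respectively. The codes use distributions outside the model and do not output latent labels.

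**CCS CONCEPTS:** Mathematics of computing → Coding theory; Computing methodologies → Latent variable models

**KEYWORDS:** MDL; Minimax regret; Hierarchical latent variable models; Convex relaxation

## 1 INTRODUCTION

### 1.1 Motivation

This paper asks how short a codelength can be achieved efficiently for a latent variable model. Let $x$ be the data, $z$ the latent variables and $K$ the number of components. The best fit of the marginalized model is

$$\ell_K(x)=-\log\sup_\theta\sum_zP(x,z;\theta,K).$$

A *codelength* is a function $\mathcal L$ satisfying Kraft's inequality $\sum_xe^{-\mathcal L(x)}\le1$. Its *regret* is $\max_x\{\mathcal L(x)-\ell_K(x)\}$. Shtarkov [17] showed that the smallest possible regret is

$$\log\sum_xe^{-\ell_K(x)},\tag{1}$$

and that the normalized maximum likelihood (NML) codelength attains it. NML is therefore the benchmark of the minimum description length (MDL) principle.

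To obtain a tractable substitute for NML, Wu, Sugawara and Yamanishi [21] introduced the decomposed NML (DNML) codelength

$$\mathcal L_{\rm DNML}(x,z;K)=\mathcal L_{\rm NML}(x\mid z;K)+\mathcal L_{\rm NML}(z;K).$$

They evaluated it in linear time for Naïve Bayes models (NB), stochastic block models (SBM), latent Dirichlet allocation (LDA) and mixed membership SBM (MMSBM).

Two obstacles remain. First, DNML must be minimized over $z$, and even a rough approximation of the minimum is NP-hard. Second, when each word has its own latent variable, the exact minimum can exceed $\ell_K(x)$ by a constant per word. Section 4 proves both statements.

We show that neither obstacle prevents efficient coding. An encoder can nearly match the best parameter without finding it.

### 1.2 Contribution of This Paper

1) *A convex program whose value is a codelength.* For an $m\times p$ table of $N$ counts with known sampling totals, we define the *spectral root* (SR) codelength. Put $M=m+p+1$. Against all laws whose entrywise square root has rank at most $r$, its regret is at most

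$$\frac{rM}{2}\log\Big(1+\frac NM\Big)+O(rM),$$

simultaneously for every $r$. For a single multinomial table and fixed $r$, the leading constant is optimal as $M\to\infty$ and $N/M\to\infty$.

2) *Regret bounds for all four models of [21].* They hold for every dataset. No separation, anchor word or lower bound on the probabilities is needed. Since

$$\ell_K(x)\le\min_z\mathcal L_{\rm DNML}(x,z;K),$$

each regret bound also limits the excess over optimally completed DNML.

3) *Nearly matching lower bounds for fixed $K$.* Table 1 lists them. Those for LDA and MMSBM hold for all codes. Those for NB and SBM hold for efficient codes under standard hardness hypotheses.

**Table 1: Regret for $K\ge2$. For NB, $p$ is the sum of the alphabet sizes of the $D$ features.**

| Model | Achieved in polynomial time | Lower bound |
|---|---|---|
| NB | $O(Kn+Kp\log(n+p))$ | not $o(n)$ for binary features and $n=D^2$ (sparse parity) |
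| SBM | $O(Kn+K^2\log n)$ | not $O(n^{1-\varepsilon})$ (planted clique) |
| LDA | $(D+V)(C\log NV)^{2K-1}$ | $\Omega(D+V)$ if $N\ge V$ |
| MMSBM | $n(C\log n)^{2K-1}$ | $\Omega(n)$ |

### 1.3 Related Work

Work on efficient NML has concentrated on the normalizing sum [14, 21, 22]. Cerqueira and Baptistão [4] recently proved consistency of a penalized DNML for SBM, with labels defined by exact likelihood maximization. Takeuchi and Barron [18] attain minimax regret asymptotically for smooth families of fixed dimension. Arora, Ge and Moitra [1] proved that maximum likelihood is NP-hard already for two topics.

Efficient methods are known when the data are drawn from the model. Bhatt et al. [3] compress SBM graphs with first-order optimal expected length. Jain and Orlitsky [12] learn low-rank distributions at a nearly optimal $L_1$ rate. Neither result bounds the regret on arbitrary data.

For arbitrary data, the closest work is by Hazan, Kale and Shalev-Shwartz [10]. Their matrix prediction algorithms need a Lipschitz loss, and their regret bounds grow as the square root of the number of observations. We treat the unbounded logarithmic loss, and for fixed $K$ our dependence on that number is polylogarithmic. Hazan and Ma [11] proposed avoiding hardness in unsupervised learning by compressing with a relaxed class. We know of no earlier polynomial-time code with the bounds of Table 1.

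Several tools are borrowed. Our penalty is Zhang's minimax concave penalty [23] applied to singular values, as in the convex envelope of Larsson and Olsson [15]. Turning a norm penalty into a codelength by Maurey's sampling argument follows Barron et al. [2]. Piecewise Taylor expansion is a standard route to low rank; see [19]. The new step is to combine these in square-root coordinates, with a rounding that remains valid at arbitrarily small probabilities.

## 2 THE SPECTRAL ROOT CODELENGTH

Lengths are in nats. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

### 2.1 Coding a Table of Counts

The cells of an $m\times p$ table are partitioned into groups. From group $g$ we observe a sequence of $n_g\ge1$ cells. The data $x$ consist of all these sequences. The decoder knows the groups and the numbers $n_g$. Let $N=\sum_gn_g$, let $M=m+p+1$, and let $X_{ij}$ count the occurrences of cell $(i,j)$. Polynomial time means polynomial in $N$ and $M$.

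A *table law* $P$ is a nonnegative matrix that sums to one on each group. It gives $x$ the probability $P(x)=\prod_{ij}P_{ij}^{X_{ij}}$. Its *root matrix* has entries $\sqrt{n_gP_{ij}}$, where $g$ contains $(i,j)$. The rank of this matrix is the *root rank* of $P$.

For an entrywise nonnegative matrix $S$, define

$$F(S)=\sum_{ij}\big(S_{ij}^2-X_{ij}\log S_{ij}^2\big)+\sum_g(n_g\log n_g-n_g),$$

with $0\log0=0$. If $F(S)$ is finite, let $Q_S$ be the table law obtained by normalizing the entries $S_{ij}^2$ within each group. Applying $n\log(w/n)\le w-n$ to each group total $w$ gives

$$-\log Q_S(x)\le F(S).\tag{2}$$

If $S$ is the root matrix of $P$, then $F(S)=-\log P(x)$.

### 2.2 Definition of SR

Let $C_1\ge1$ be the absolute constant of Lemma A.2 in the Appendix. Put

$$\mu=(C_1+1)\sqrt M,\qquad \lambda^2=\frac M2\log\Big(1+\frac NM\Big)+\mu^2,\qquad \rho(\sigma)=\lambda^2-(\lambda-\sigma)_+^2 .$$

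Writing $\sigma_k(S)$ for the singular values, we define

$$\Phi(S)=F(S)+\sum_k\rho(\sigma_k(S)),\qquad \mathcal L_{\rm SR}(x)=\min_{S\ge0}\Phi(S)+(C_1+1)M.\tag{3}$$

The penalty charges at most $\lambda^2$ for each nonzero singular value. Although $\rho$ is concave, we have

$$\|S\|_F^2+\sum_k\rho(\sigma_k(S))=2\lambda\|S\|_*+\sum_k(\sigma_k(S)-\lambda)_+^2,$$

where $\|\cdot\|_*$ is the nuclear norm. The last sum is the squared Frobenius distance from $S$ to the operator-norm ball of radius $\lambda$, so it is convex. The terms $-2X_{ij}\log S_{ij}$ are convex too. Hence $\Phi$ is convex for every dataset.

### 2.3 Approximation Accuracy of SR

We call $\mathcal L$ *efficiently achievable* if both of the following hold.

- The value $\mathcal L(x)$ can be computed to within 1 in polynomial time.
- There is a prefix-free set of strings with a deterministic polynomial-time decoder. Given $x$, a randomized encoder finds, in expected polynomial time, a string that decodes to $x$ and has length at most $\mathcal L(x)$.

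The second property implies Kraft's inequality.

**THEOREM 2.1.** *The function $\mathcal L_{\rm SR}$ is efficiently achievable. For every $x$ and every $S\ge0$,*

$$\mathcal L_{\rm SR}(x)\le F(S)+\lambda^2\operatorname{rank}S+(C_1+1)M.\tag{4}$$

*In particular, every table law $P$ of root rank at most $r$ satisfies*

$$\mathcal L_{\rm SR}(x)\le-\log P(x)+\frac{rM}2\log\Big(1+\frac NM\Big)+O(rM).$$

Inequality (4) is immediate from (3). The substance of the theorem is achievability, because the minimizer of $\Phi$ may have full rank. The proof is in the Appendix.

The bound charges half a logarithm per parameter, as Rissanen's formula [16] does. No code can improve this constant.

**THEOREM 2.2.** *Suppose that the table is a single group and $1\le r<\min(m,p)$. Put $k=r(m+p-2r)$. Against the laws of root rank at most $r$, every codelength has regret at least*

$$\frac k2\log\frac{N}{r^2M}-O(k).$$

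*Hence, for fixed $r$, the regret of SR is $1+o(1)$ times the minimax regret as $M\to\infty$ and $N/M\to\infty$.*

This is also proved in the Appendix.

## 3 SR FOR HIERARCHICAL LATENT VARIABLE MODELS

We use the models in the form given in [21], with $n\ge2$ and $V\ge2$.

### 3.1 Naïve Bayes Models

Each of $n$ observations has a class $z_i\in\{1,\dots,K\}$, drawn from a distribution $\pi$. Given the class, its $D$ features are independent. Feature $d$ takes the value $l\le L_d$ with probability $\phi_{z_idl}$.

We use one row per observation and one column per pair $(d,l)$, so $p=\sum_dL_d$. Each pair $(i,d)$ is a group with one draw. Given $z$, the root matrix has at most $K$ distinct rows. The marginal likelihood is an average of the likelihoods given $z$. Theorem 2.1 therefore gives regret $O(KM\log M)$ for all $K$ at once.

When $K$ is given, recentering the program removes the logarithm from the term in $n$.

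**THEOREM 3.1.** *For NB with $K\le n$ classes, there is an efficiently achievable $\mathcal L_K$ such that, for every $x$,*

$$\mathcal L_K(x)\le-\log\max_{z,\phi}P(x\mid z;\phi)+O\big(Kn+Kp\log(n+p)\big).$$

*The same remainder bounds its regret.*

*Proof.* Let $S^*$ be the root matrix of a maximizing pair $(z,\phi)$. Its entries lie in $[0,1]$. Call a matrix a *center* if it has at most $K$ distinct rows and its entries are multiples of $1/(mp)$ in $[0,1]$. A center can be described with a fixed length $\Gamma=O(Kn+Kp\log M)$.

Start from the center $S_0=0$. Given $S_t$, consider the convex function

$$\Psi_t(S)=F(S)+\mu\|S-S_t\|_*,\qquad S\ge0,$$

and let $\hat S_t$ be its minimizer. Since $\Psi_t(S)-\|S\|_F^2$ is convex,

$$\Psi_t(S)\ge\Psi_t(\hat S_t)+\|S-\hat S_t\|_F^2.\tag{5}$$

Compute a point whose value is within 1 of the minimum, as in the proof of Theorem 2.1. By (5), it lies within distance 1 of $\hat S_t$.

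Apply to the rows of this point a polynomial-time algorithm that approximates the optimal $K$-means cost within an absolute factor $\alpha$ [13]. Replace each row by its centroid. The matrix $S^*$ is a feasible solution of the clustering problem, so this multiplies the distance to $S^*$ by at most $1+\sqrt\alpha$. Clip the entries to $[0,1]$ and round them to obtain a center $S_{t+1}$. With $\delta_t=\|S_t-S^*\|_F$, we have

$$\delta_{t+1}\le C\big(\|\hat S_t-S^*\|_F+1\big).\tag{6}$$

The matrix $S^*-S_t$ has rank at most $2K$. With $a=\mu\sqrt{2K}$, inequality (5) gives

$$\Psi_t(\hat S_t)+\|\hat S_t-S^*\|_F^2\le\Psi_t(S^*)\le F(S^*)+a\delta_t.\tag{7}$$

Run the rounds $t=0,\dots,\lceil\log_2N\rceil$. We claim that some round satisfies $\Psi_t(\hat S_t)\le F(S^*)+O(KM)$.

This is clear if $\Psi_t(\hat S_t)\le F(S^*)$ in any round. Otherwise, (6) and (7) give

$$\delta_{t+1}\le C\sqrt{a\delta_t}+C\le\delta_t/2+O(a)$$

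in every round. Since $\delta_0=\sqrt N$, the last round has $\delta_t=O(a)$. Then (7) proves the claim, because $a^2=O(KM)$.

The encoder takes the round with the smallest computed value, describes its center, and applies Lemma A.2 with that center. The cost function in the lemma satisfies $c(\sigma)\le\mu\sigma$. So we may take $\mathcal L_K(x)$ to be the smallest computed value plus $\Gamma+(C_1+1)M$. Resampling, as in the proof of Theorem 2.1, makes this length achievable. □

### 3.2 Stochastic Block Models

Each of $n$ vertices has a class $z_i$ drawn from $\pi$. Each ordered pair $(i,j)$ is linked independently with probability $\eta_{z_iz_j}$. We use one row per vertex and one column per pair $(j,b)$, where $b\in\{0,1\}$ records whether a link is present. Each pair $(i,j)$ is a group with one draw.

**THEOREM 3.2.** *For SBM with $K\le n$ classes, there is an efficiently achievable $\mathcal L_K$ such that, for every graph $x$,*

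$$\mathcal L_K(x)\le-\log\max_{z,\eta}P(x\mid z;\eta)+O(Kn+K^2\log n).$$

*The same remainder bounds its regret.*

*Proof.* Now $S^*$ has at most $K$ distinct rows and at most $2K$ distinct columns. Require both properties of a center, which gives $\Gamma=O(Kn+K^2\log n)$.

After clustering the rows, cluster the columns of the result into $2K$ classes and replace them by their centroids. Equal rows remain equal, and the distance to $S^*$ grows by another factor of at most $1+\sqrt\alpha$. Thus (6) still holds, and the rest of the previous proof applies. □

### 3.3 Latent Dirichlet Allocation

Document $d$ has topic proportions $\theta_d$, and topic $k$ has word distribution $\phi_k$. After the topic labels are summed out, the $n_d$ words of the document are independent with law

$$P_{dv}=\sum_k\theta_{dk}\phi_{kv}.$$

This is a $D\times V$ table law whose groups are the rows. As in the DNML formulas of [21], both $\theta$ and $\phi$ are parameters. Our upper bound holds for all their values, so it also holds after averaging the likelihood over any prior.

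The root rank can now be full. However, the root matrix is very close to one of small rank.

**LEMMA 3.3.** *Let $P_{ij}=\sum_{k=1}^K\theta_{ik}\phi_{kj}$, where each $\theta_i$ is a probability vector and $0\le\phi_{kj}\le1$. For $0<\varepsilon\le1$, there is a matrix $R$ with*

$$\sqrt{P_{ij}}\le R_{ij}\le\sqrt{P_{ij}}+\varepsilon,\qquad\operatorname{rank}R\le\big(C\log(2K/\varepsilon)\big)^{2K-2}.$$

*Proof.* Let $w_i=\max_k\theta_{ik}$, attained at $k(i)$. Put $\delta=\varepsilon^2/(4K)$ and

$$a_{ik}=\max(\theta_{ik}/w_i,\delta),\qquad P'_{ij}=w_i\sum_ka_{ik}\phi_{kj}.$$

Then $0\le P'_{ij}-P_{ij}\le K\delta$, so $0\le\sqrt{P'_{ij}}-\sqrt{P_{ij}}\le\varepsilon/2$.

Round each $a_{ik}$ up to a power of two, $c_{ik}\le1$. The *type* of row $i$ consists of $k(i)$ and the vector $c_i$. Since $c_{i,k(i)}=1$, there are at most $K(1+\log_2(1/\delta))^{K-1}$ types.

Fix a type $(k_0,c)$ and put $q_j=\sum_kc_k\phi_{kj}$. The rows of this type satisfy

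$$P'_{ij}=w_iq_j(1-t_{ij}),\qquad t_{ij}=\sum_{k\ne k_0}(c_k-a_{ik})\frac{\phi_{kj}}{q_j}\in[0,\tfrac12],$$

where we set $t_{ij}=0$ if $q_j=0$.

Let $T_h$ be the Taylor polynomial of $\sqrt{1-t}$ of degree $h=\lceil\log_2(2/\varepsilon)\rceil$. All coefficients of the series after the first lie in $[-\frac12,0]$. Hence $0\le T_h(t)-\sqrt{1-t}\le2^{-h-1}$ on $[0,\frac12]$. Define

$$R_{ij}=\sqrt{w_iq_j}\;T_h(t_{ij}).$$

Since $w_iq_j\le2P'_{ij}\le4$, we get $0\le R_{ij}-\sqrt{P'_{ij}}\le\varepsilon/2$.

Within one type, $T_h(t_{ij})$ is a polynomial of degree at most $h$ in $K-1$ row variables, with coefficients that depend only on $j$. These rows of $R$ therefore have rank at most $(h+1)^{K-1}$. Sum over the types and use $K\le2^{K-1}$. □

**THEOREM 3.4.** *For every corpus $x$ with the given document lengths, and simultaneously for every number $K$ of topics,*

$$\mathcal L_{\rm SR}(x)\le\ell_K(x)+(D+V)(C\log NV)^{2K-1}.$$

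*Against parameters in which each document uses at most $s\le K$ topics, the remainder is at most $\binom Ks(D+V)(C\log NV)^{2s-1}$.*

*Proof.* Fix $\theta$ and $\phi$. If $K>D$, the root matrix has rank less than $K$ and (4) suffices.

Otherwise, apply Lemma 3.3 with $\varepsilon=1/(3NV)$ and put $S_{dv}=\sqrt{n_d}R_{dv}$. Because $R_{dv}\ge\sqrt{P_{dv}}$, the logarithmic terms of $F$ are no larger than at the root matrix. Therefore

$$F(S)+\log P(x)\le\sum_{d,v}n_d(R_{dv}^2-P_{dv})\le3\varepsilon NV=1.$$

Now use (4), together with $K\le D\le N$ and $\lambda^2=O(M\log NV)$.

For the second statement, divide the documents into $\binom Ks$ sets, each of which uses a fixed set of $s$ topics. Apply the same construction to each set and add the ranks. □

### 3.4 Mixed Membership Stochastic Block Models

Vertex $i$ has a membership vector $\theta_i$. For each ordered pair $(i,j)$, labels $k$ and $l$ are drawn independently from $\theta_i$ and $\theta_j$. A link then appears with probability $\eta_{kl}$. The parameters are $\theta$ and $\eta$.

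**THEOREM 3.5.** *For every graph $x$, and simultaneously for every $K$,*

$$\mathcal L_{\rm SR}(x)\le\ell_K(x)+n(C\log n)^{2K-1}.$$

*Proof.* Use the table of Section 3.2. Put $\phi_{k,(j,1)}=\sum_l\eta_{kl}\theta_{jl}$ and $\phi_{k,(j,0)}=1-\phi_{k,(j,1)}$. The table law then has the form required by Lemma 3.3. Repeat the previous proof with $\varepsilon=1/(6n^2)$. □

### 3.5 Other Latent Variable Models

The proof of Theorem 3.4 uses only one property of LDA. Given the parameters, the words are independent, and each document's law is a mixture of $K$ common distributions. The theorem therefore also covers correlated topic models, and author-topic models with known author lists. The code is the same for all of them.

## 4 COMPARISON WITH DNML

We now prove the two statements of Section 1.1. The first uses a reduction from minimum bisection, as does the hardness proof in [1].

**PROPOSITION 4.1.** *Fix $\varepsilon>0$. For NB with $K=2$ and alphabet sizes given in the input, it is NP-hard to approximate $\min_z\mathcal L_{\rm DNML}(x,z;2)$ within the additive error $N^{1-\varepsilon}$, where $N=nD$.*

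*Proof.* Minimum bisection is NP-hard [6]. Take a graph with an even number $\nu$ of vertices and $b\ge1$ edges, and make one observation per vertex. For each edge, make a feature on which its two endpoints share a value and all other values are distinct. Add $\nu b$ features on which all values are distinct.

A partition with class sizes $\nu_1,\nu_2$ that cuts $c$ edges has

$$-\log\max_\phi P(x\mid z;\phi)=(b+\nu b)(\nu_1\log\nu_1+\nu_2\log\nu_2)-2(b-c)\log2.$$

An unbalanced partition increases $\nu_1\log\nu_1+\nu_2\log\nu_2$ by at least $2/\nu$. This costs more than $2b$, so the minimum $H$ is attained by a minimum bisection. Knowing $H$ to within $1/2$ determines the bisection width.

Repeat every observation and every feature $t$ times. The minimum becomes $t^2H$. Indeed, copies of a feature contribute equally for fixed $z$, and copies of an observation have the same best class for fixed $\phi$.

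DNML exceeds the conditional negative log-likelihood by a nonnegative amount of order $n+p\log n\le{\rm poly}(\nu)\,t\log t$. Also $N=t^2\,{\rm poly}(\nu)$. When $t$ is a sufficiently large power of $\nu$, this excess plus $N^{1-\varepsilon}$ is below $t^2/2$. □

**PROPOSITION 4.2.** *For LDA with $K=2$ and $V=3$, there are a constant $\gamma>0$ and corpora with arbitrarily long documents on which*

$$\min_z\mathcal L_{\rm DNML}(x,z;2)\ge\ell_2(x)+\gamma N.$$

*Proof.* Take three documents of equal length with word frequencies $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$ and $(\frac14,\frac12,\frac14)$. The marginalized model fits them exactly. For a document with frequencies $f$, any completion loses at least

$$\sum_vf_v\log\frac{f_v}{\max_k\theta_k\phi_{kv}}\ \ge0$$

per word. Equality requires $\theta_1\phi_1$ and $\theta_2\phi_2$ to have disjoint supports and to sum to $f$.

If the supports of $\phi_1$ and $\phi_2$ meet, equality forces $f\in\{\phi_1,\phi_2\}$. If they are disjoint, the condition $f_2=\frac12$ determines $\theta$, and hence $f$. So the three losses never vanish together. Their sum is lower semicontinuous on a compact set, and therefore has a positive minimum. □

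## 5 LOWER BOUNDS

### 5.1 Arbitrary Codes

**THEOREM 5.1.** *Let $K\ge2$. For LDA with $N\ge V$, every codelength has regret at least $\max(D,\lfloor V/2\rfloor)\log2$. For MMSBM, every codelength has regret at least $n\log2$.*

*Proof.* We bound the sum in (1). There are $2^D$ corpora in which each document repeats word 1 or repeats word 2. Each has maximum likelihood one.

Next let $h=\lfloor V/2\rfloor$. Evaluate each corpus under the single topic given by the frequencies of its first $h$ words. These words have probability at least $h^{-h}$, and the remaining words sum out to one. The sum is thus at least $(V/h)^h\ge2^h$.

For MMSBM, take $\eta_{1l}=1$ and $\eta_{2l}=0$. Each of the $2^n$ adjacency matrices with constant rows has probability one for a suitable $\theta$. □

### 5.2 Efficient Codes

For NB and SBM, the sum in (1) is at most the number of values of the complete-data sufficient statistic. The minimax regrets are therefore $O(Kp\log n)$ and $O(K^2\log n)$. Two standard hypotheses explain the additional term in $n$ in Theorems 3.1 and 3.2. Below, *distinguishing* means that both error probabilities are at most $1/3$.

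**Sparse noisy parity.** No single randomized polynomial-time algorithm does the following for every constant $k$, all large $D$ and every $k$-set $J$ unknown to it. Given $D^2$ samples from $\{\pm1\}^D$, it distinguishes the uniform law from the law with relative density $1+\frac12\prod_{j\in J}x_j$. Known algorithms take time $D^{\Omega(k)}$; see [20].

**Planted clique.** For no $\delta\in(0,\frac12)$ can a randomized polynomial-time algorithm, for all large $n$, distinguish $G(n,\frac12)$ from the same graph with a planted clique of size $\lfloor n^{1/2-\delta}\rfloor$.

The reductions below follow familiar ones for agnostic learning [5], prediction [9] and community detection [8].

**THEOREM 5.2.** *Let $K=2$, and let $\mathcal L$ be a codelength computable to within 1 in polynomial time.*

*(a) Under the sparse noisy parity hypothesis, its regret for NB with binary features and $n=D^2$ is not $o(n)$.*

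*(b) Under the planted clique hypothesis, its regret for SBM is not $O(n^{1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* In both cases the data are $N$ bits. Declare them nonuniform when the computed length is at most $N\log2-4$. By Kraft's inequality, uniform data trigger this test with probability at most $e^{-3}$. It remains to show that a small regret makes the test succeed under the alternative.

(a) Let $U$ be the uniform law on $\{\pm1\}^D$. Let $A$ be the event that $x_j=1$ for all $j\in J$, and put $a=U(A)=2^{-k}$. The alternative gives $A$ the probability $3a/2$. So does the two-class NB law

$$Q=(1-w)U+wU(\cdot\mid A),\qquad w=\frac a{2(1-a)}.$$

The ratio $Q/U$ is constant on $A$ and on its complement. Under the alternative, $\log(Q/U)$ therefore has mean $\gamma_k={\rm KL}({\rm Ber}(3a/2)\,\|\,{\rm Ber}(a))>0$. Thus $\ell_2(x)\le N\log2-\gamma_kn/2$ with probability tending to one. A regret of $o(n)$ would make the same test succeed for every $k$.

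(b) We may assume $\varepsilon<1$. Take $\delta=\varepsilon/3$ and let $k$ be the clique size. Place the input graph above the diagonal of $x$, and fill the other entries with fair bits.

Under the alternative, the clique block has density $\frac34+o(1)$ with probability tending to one. Put the clique in class 1, and take $\pi_1=k/n$, $\eta_{11}=\frac34$ and all other link probabilities $\frac12$. This gives

$$\ell_2(x)\le N\log2-\Omega(k^2)+O(k\log n).$$

Since $k^2$ dominates both $k\log n$ and $n^{1-\varepsilon}$, a regret of $O(n^{1-\varepsilon})$ would make the test succeed. □

The models are nested, so both conclusions extend to every $K\ge2$.

## 6 DISCUSSION

Proposition 4.1 and Theorem 3.1 are compatible because our guarantee is one-sided. The code may be much shorter than the best $K$-component description, so its length does not reveal that optimum. It does certify a lower bound on the optimum. For NB and SBM, every $\lambda>0$ gives

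$$\min_z\mathcal L_{\rm DNML}(x,z;K)\ge\min_{S\ge0}\Phi(S)-K\lambda^2.$$

A candidate $K$ can thus be excluded, without searching over labels, whenever the right side exceeds a DNML value already found.

The results have three limitations. For LDA and MMSBM, the power of the logarithm grows with $K$, and we do not settle whether this is necessary. We prove no consistency theorem for an estimator of $K$. Finally, our running time comes from general convex optimization, and we make no claim about practical speed.

## 7 CONCLUSION

For a fixed number of components, LDA and MMSBM admit polynomial-time codes whose worst-case regret is within a polylogarithmic factor of that of NML, provided $N\ge V$ in the case of LDA. For NB and SBM, efficient coding costs an additional term linear in $n$, and its exponent is optimal under the stated hypotheses. All the upper bounds rest on the strong convexity of $F$ in the square roots of the probabilities.

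## APPENDIX

### Two lemmas on rounding

An error in a small entry of $S$ can change $F$ by an unbounded amount. The first lemma shows that adding a multiple of the noise level to the squared entry removes this danger on average.

**LEMMA A.1.** *Let $s\ge0$ and $v>0$. If $\mathbb E\xi=0$ and $\mathbb E\xi^4\le v^2$, then*

$$\mathbb E\log\big((s+\xi)^2+10v\big)\ge\log s^2.$$

*Proof.* The case $s=0$ is trivial, so by scaling we may assume $s=1$. Put $a=10v$, $b=1+a$ and $y=\xi(2+\xi)$. Let $Y=b+y=(1+\xi)^2+a$. Then

$$\frac1Y=\frac1b-\frac y{b^2}+\frac{y^2}{b^2Y},\qquad\mathbb Ey\ge0.$$

If $\xi\ge-\frac12$, then $2+\xi\le3(1+\xi)$, so $y^2/Y\le9\xi^2$. If $\xi<-\frac12$, then $|2+\xi|\le3|\xi|$, so $y^2/Y\le9\xi^4/a$. Hence $\mathbb E[y^2/Y]\le9v+9v^2/a\le a$, and

$$\mathbb E\frac1Y\le\frac{1+2a}{(1+a)^2}\le1.$$

Jensen's inequality gives $\mathbb E\log Y\ge0$. □

**LEMMA A.2.** *There is an absolute constant $C_1\ge1$ with the following property. Put*

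$$c(\sigma)=M\log_+\frac\sigma{\sqrt M}+C_1\sqrt M\min(\sigma,\sqrt M).$$

*Let $S_0$ be a rational matrix known to the decoder. There is a prefix-free set of strings with a polynomial-time decoder such that, given $x$ and $S\ge0$, one can sample in polynomial time a string that decodes to $x$ and has expected length at most*

$$F(S)+\sum_kc\big(\sigma_k(S-S_0)\big)+C_1M.$$

Note that $c(\sigma)\le\mu\sigma$, because $\log_+t\le t$.

*Proof.* Write $Z=S-S_0=\sum_k\sigma_ku_k{u'_k}^{\top}$ for the singular value decomposition. Call $\sigma_k$ *large* if it exceeds $\sqrt M$, and *small* otherwise.

*Step 1: an unbiased approximation with few terms.* Let $\tau$ be the sum of the small singular values, and put $q=\lceil\tau/\sqrt M\rceil$. Let $A$ and $B$ have the columns $\sqrt{\sigma_k}u_k$ and $\sqrt{\sigma_k}u'_k$, for the small $\sigma_k$. Their rows satisfy $\sum_i|A_i|^2=\sum_j|B_j|^2=\tau$.

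Form triples $(h,y,y')$ of two kinds.

- For each large $\sigma_k$, let $h$ be the least power of two that is at least $\sigma_k$. Put $y=\sqrt{h\sigma_k}\,u_k$ and $y'=\sqrt{h\sigma_k}\,u'_k$.
- For each of $q$ independent uniform sign vectors $\zeta$, let $h$ be the least power of two that is at least $\sqrt M$. Put $y=\sqrt{h/q}\,A\zeta$ and $y'=\sqrt{h/q}\,B\zeta$.

Index the triples by $t=1,\dots,T$. Then

$$T\le1+\sum_k\min\Big(\frac{\sigma_k}{\sqrt M},1\Big),\qquad h_t\ge\sqrt M,\qquad\mathbb E|y_t|^2=\mathbb E|y'_t|^2\le h_t^2.\tag{8}$$

Round each coordinate to a neighboring integer, independently and without bias given the sign vectors. This gives $\tilde y_t=y_t+e_t$ and $\tilde y'_t=y'_t+e'_t$, where every error is at most 1 in absolute value. Put

$$\tilde Z=\sum_t\frac{\tilde y_t(\tilde y'_t)^{\top}}{h_t}.$$

The terms are independent, and $\mathbb E\tilde Z=Z$.

*Step 2: a bound on the noise that is cheap to describe.* Fix a cell $(i,j)$. We have $\tilde Z_{ij}-Z_{ij}=\sum_t\xi_t$, where the $\xi_t$ are independent and centered, and

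$$h_t\xi_t=(y_{ti}y'_{tj}-\mathbb Ey_{ti}y'_{tj})+y_{ti}e'_{tj}+e_{ti}y'_{tj}+e_{ti}e'_{tj}.$$

Write $\|\cdot\|_b$ for the $L^b$ norm of a random variable. The bracket vanishes for triples of the first kind. For the second kind, Hölder's and Khintchine's inequalities bound its $L^4$ norm by

$$2\|y_{ti}\|_8\|y'_{tj}\|_8\le C\frac{h_t}q|A_i||B_j|.$$

The other three terms have total $L^4$ norm at most $C(\|y_{ti}\|_2+\|y'_{tj}\|_2+1)$. Expanding the fourth power gives $\|\sum_t\xi_t\|_4^2\le\sqrt3\sum_t\|\xi_t\|_4^2$. Hence, for an absolute integer $C_2$,

$$\|\tilde Z_{ij}-Z_{ij}\|_4^2\le C_2\left[\frac{|A_i|^2|B_j|^2}q+\sum_t\frac{\mathbb Ey_{ti}^2}{h_t^2}+\sum_t\frac{\mathbb E(y'_{tj})^2}{h_t^2}+\sum_t\frac1{h_t^2}\right].$$

The first term is omitted if $q=0$.

As a function of $(i,j)$, each of the four terms is a nonnegative matrix of rank at most one. By (8) and $\tau\le q\sqrt M$, the entries of each sum to at most $TM$. Each is therefore bounded entrywise by $TM\alpha_i\beta_j/(mp)$, for some nonnegative vectors $\alpha$ and $\beta$ with average one.

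Let $a_i$ be one plus the integer part of the sum of the four values $\alpha_i$, and define $b_j$ likewise. These positive integers satisfy $\sum_ia_i\le5m$ and $\sum_jb_j\le5p$. Setting

$$v_{ij}=C_2(T+1)M\frac{a_ib_j}{mp},$$

we obtain

$$\|\tilde Z_{ij}-Z_{ij}\|_4^2\le v_{ij},\qquad\sum_{ij}v_{ij}\le25C_2(T+1)M.$$

The numbers $v_{ij}$ do not depend on the random choices.

*Step 3: the coding distribution.* Define the positive matrix $\tilde S$ by

$$\tilde S_{ij}^2=(S_0+\tilde Z)_{ij}^2+10v_{ij}.$$

Then $\mathbb E\tilde S_{ij}^2\le S_{ij}^2+11v_{ij}$, and Lemma A.1 gives $\mathbb E\log\tilde S_{ij}^2\ge\log S_{ij}^2$. Since the counts $X_{ij}$ are nonnegative,

$$\mathbb EF(\tilde S)\le F(S)+O\big((T+1)M\big).\tag{9}$$

*Step 4: the string.* First write $T$, the $a_i$, the $b_j$ and the exponents $\log_2h_t$ in unary.

Next put $\kappa_t=\lceil h_t/\sqrt M\rceil$. Write each coordinate $w$ of $\tilde y_t$ and $\tilde y'_t$ by giving its sign, the quotient $\lfloor|w|/\kappa_t\rfloor$ in unary, and the remainder in binary. This takes at most $\log\kappa_t+|w|/\kappa_t+O(1)$ nats.

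By (8) and the Cauchy–Schwarz inequality, the absolute values of the $M-1$ coordinates of triple $t$ have expected sum at most $\sqrt{2M}\,h_t+M\le3M\kappa_t$. Including its exponent, the triple thus has expected cost at most $M\log(h_t/\sqrt M)+O(M)$. The description so far has expected length at most

$$\sum_kM\log_+\frac{\sigma_k}{\sqrt M}+O\big((T+1)M\big).\tag{10}$$

This description determines the positive rational table law $Q_{\tilde S}$. Append the arithmetic codeword of $x$ under that law. By (2), its length is at most $F(\tilde S)+2$. The resulting strings form a prefix-free set, and decoding needs only exact rational arithmetic.

Adding (9) and (10), and bounding $T$ by (8), proves the lemma. □

### Proof of Theorem 2.1

*Computing the value.* If $\|S\|_F^2>N$, rescaling $S$ to squared norm $N$ decreases $F$ and does not increase the penalty. A minimizer of $\Phi$ therefore satisfies $\|S\|_F^2\le N$.

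Let $\delta$ be a sufficiently small inverse polynomial in $NM$. Adding $\delta$ to every entry of a minimizer does not increase the logarithmic terms, and raises the other terms by at most $1/2$. On the box $[\delta,\sqrt N+1]^{m\times p}$, the function $\Phi$ is convex and has a polynomially bounded Lipschitz constant. The ellipsoid method [7] thus finds, in polynomial time, a positive $S$ with $\Phi(S)\le\min\Phi+1$. After rescaling if necessary, all its singular values are at most $\sqrt N$.

*The penalty pays for the description.* We claim that $c(\sigma)\le\rho(\sigma)$ for $0\le\sigma\le\sqrt N$. If $\sigma\le\lambda$, then

$$c(\sigma)\le\mu\sigma\le\lambda\sigma\le\sigma(2\lambda-\sigma)=\rho(\sigma).$$

If $\lambda<\sigma\le\sqrt N$, then

$$c(\sigma)\le\frac M2\log\Big(1+\frac NM\Big)+C_1M\le\lambda^2=\rho(\sigma).$$

Lemma A.2 with $S_0=0$ now gives a random string of expected length at most $\Lambda=\Phi(S)+C_1M$.

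*Finding a short string.* The number $\Lambda$ is polynomially bounded, as one sees by evaluating $\Phi$ at the all-ones matrix. By Markov's inequality, a sample has length at most $\Lambda+1$ with probability at least $1/(\Lambda+1)$. The encoder resamples until this happens, which takes expected polynomial time. The accepted string has length at most $\min\Phi+C_1M+2$.

Since $M\ge3$, this is at least one below $\mathcal L_{\rm SR}(x)$. That margin absorbs the error from computing the singular value decomposition, the logarithms and the rounding probabilities to polynomially many bits. Correct decoding does not depend on this precision, because the string specifies $Q_{\tilde S}$ exactly. □

### Proof of Theorem 2.2

Put $h=\lfloor\sqrt{N/(4rk)}\rfloor$. Let $A$ and $B$ range over the matrices of sizes $(m-r)\times r$ and $r\times(p-r)$ with entries in $\{0,\dots,h\}$. Together they have $k$ entries. For $t>0$, the nonnegative matrix

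$$S=\begin{pmatrix}tI_r&B\\A&AB/t\end{pmatrix}$$

has rank $r$. We have $\|A\|_F^2+\|B\|_F^2\le N/(4r)$. At $t^2=N/(2r)$, this gives $\|S\|_F^2\le N/2+N/4+N/8<N$. Increase $t$ until $\|S\|_F^2=N$. Then $S$ is the root matrix of a table law $P_{A,B}$.

Under this law, $X_{ij}$ has mean $S_{ij}^2$ and variance at most $S_{ij}^2$. When $S_{ij}>0$, we have $(\sqrt{X_{ij}}-S_{ij})^2\le(X_{ij}-S_{ij}^2)^2/S_{ij}^2$. Hence $\mathbb E(\sqrt{X_{ij}}-S_{ij})^2\le1$, and this is also true when $S_{ij}=0$.

Let $G_{A,B}$ be the event that the sum of these squared differences over the $k$ cells of $A$ and $B$ is at most $2k$. Markov's inequality gives $P_{A,B}(G_{A,B})\ge\frac12$.

For any real $c$, we have $\sum_{w\in\mathbb Z}e^{-(w-c)^2}<3$. A ball of radius $\sqrt{2k}$ in $\mathbb R^k$ therefore contains at most $(3e^2)^k$ integer points. So each dataset lies in at most $(3e^2)^k$ of the events $G_{A,B}$, and

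$$\sum_x\sup_PP(x)\ge\frac1{(3e^2)^k}\sum_{A,B}P_{A,B}(G_{A,B})\ge\frac{(h+1)^k}{2(3e^2)^k}.$$

Take logarithms and use (1), together with $h+1\ge\sqrt{N/(4rk)}$ and $k\le rM$. This gives the lower bound. The final statement follows by comparison with Theorem 2.1, since $k/(rM)\to1$. □
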